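# Nearest Neighbor Covers: A Doubly Exponential Curse of Dimensionality in Assessing Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are often assessed by testing, around each sample point, whether real and generated points occur in the right proportion. We study how much data it takes before a good score implies a good model. In the worst case, the answer is doubly exponential in the dimension $d$. Consider any score that averages bounded verdicts, each computed from one point's distances to the real and generated samples. With fewer than $\exp(1.1^d)$ samples, no such score separates an almost perfect generator from one that puts almost all of its mass far from almost all of the real data. With $\exp(1.33^d)$ samples, a multiscale version of Precision Recall Cover is accurate for all distributions on the unit ball. A histogram meets the same standard with $\exp(O(d))$ samples. For cover tests themselves, we show that the logarithm of the necessary resolution lies, up to subexponential factors, between the kissing number of $\mathbb R^d$ and its classical lower bound $(2/\sqrt3)^d$.

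## 1 INTRODUCTION

Precision and recall describe two ways in which a generative model can fail: it can produce unrealistic instances, or it can miss parts of the true distribution (Sajjadi et al., 2018). Both have to be judged from samples, and nearest neighbor tests are a standard tool for doing so.

Cheema and Urner (2023) sought a test that is both simple and statistically sound. Their *Precision Recall Cover* (PRC) accepts a point if a ball around it, of mass $\beta$ under its own distribution, has mass at least $\alpha$ under the other. Their finite sample theorems show that well covered regions are accepted. A user also needs the converse: if nearly all points are accepted, in both directions, is the model good? Their population level result gives such a conclusion for sufficiently small parameters, depending on the distributions. It does not say how small.

One would expect the usual exponential curse of dimensionality, since $\exp(O(d))$ samples suffice to learn any distribution on the unit ball at a fixed spatial resolution. We show that cover tests pay a second exponential. Moreover, no other way of processing a point's distances avoids it.

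The reason is that tests at different points can count the same mass. A well placed *hub* lies in the neighborhoods of exponentially many points that are not neighbors of one another. An exponentially small mass of hubs can therefore satisfy the tests at one scale, and one percent of the mass can pay for exponentially many scales. The sample size needed to look below all of these scales is exponential in their number.

### 1.1 Related Work

Nearest neighbor versions of precision and recall were proposed by Kynkäänniemi et al. (2019) and Naeem et al. (2020). Simon et al. (2019) expressed the precision recall curve through classification errors. Building on this, Sykes et al. (2025) proved asymptotic consistency of a nearest neighbor estimator, and the rate $n^{-1/(d+2)}$ for a kernel estimator under smoothness assumptions. The standard lower bounds for nearest neighbor learning are singly exponential (Shalev-Shwartz and Ben-David, 2014, Chapter 19).

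Hubs are a known feature of high dimensional data (Radovanović et al., 2010). Khayatkhoei and AbdAlmageed (2023) and Salvy et al. (2026) exhibit high dimensional failures of particular evaluation metrics. The latter work rescales distances to suppress hubs, while Meng et al. (2026) limit how often a sample may be counted. We know of no earlier doubly exponential lower bound for these metrics.

The closest constructions come from measure theory. Davies (1971) found distinct measures on a compact metric space that agree on all balls. Preiss (1979) showed that differentiation of measures fails in Hilbert space. Trees with mass at their inner nodes, as in his work, make the $k$-nearest neighbor classifier inconsistent there (Cérou and Guyader, 2006; Collins et al., 2020). We borrow this use of inner nodes. In $\mathbb R^d$ differentiation does hold, and our question is how long it can be delayed.

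Our upper bound combines three known ideas: the kissing number bound for averaging operators (Aldaz, 2021; compare Stone, 1977), comparison of averages with martingales (Jones et al., 1998), and random grids (Nazarov et al., 2003).

### 1.2 Overview and Summary of Contributions

Section 2 defines *radial scores*, a class that contains PRC, and a standard of accuracy that needs no smoothness. Section 3 contains three results.

- Nearly disjoint distributions can pass all cover tests, in both directions, down to a doubly exponentially small mass (Theorem 2).
- Every radial score needs doubly exponentially many samples. So does every rule that flags individual unrealistic points from their distances (Theorem 3).
- Doubly exponentially many samples suffice (Theorem 4).

The proofs are in the appendix.

## 2 RADIAL SCORES

### 2.1 Setup and Definitions

The true distribution $P$ and the generated distribution $Q$ live on the unit ball of $\mathbb R^d$. We observe independent samples $\hat P\sim P^n$ and $\hat Q\sim Q^n$, with empirical distributions $P_n,Q_n$. Balls $B(y,r)$ are closed, and $A^\gamma$ is the open $\gamma$-neighborhood of $A$.

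The kissing number $\tau_d$ is the largest number of unit vectors in $\mathbb R^d$ with pairwise angles at least $60^\circ$. It satisfies
$$(2/\sqrt3)^{d-o(d)}\le\tau_d\le2^{(0.401+o(1))d}$$
(Shannon, 1959; Wyner, 1965; Kabatiansky and Levenshtein, 1978).

**Definition 1.** $P$ and $Q$ are *$\delta$-disjoint* if $Q(\operatorname{supp}P)\le\delta$, $P(\operatorname{supp}Q)\le\delta$, and there are closed sets $A,A'$ at distance at least $1/100$ with $P(A),Q(A')\ge1-\delta$.

### 2.2 Population Level Precision and Covers

For $\lambda\ge1$ and $0<\gamma\le1$, let
$$\mathrm{Prec}_\lambda=\inf_A\,[\lambda P(A)+Q(A^c)],\qquad \mathrm{Prec}^\gamma_\lambda=\inf_A\,[\lambda P(A^\gamma)+Q(A^c)],$$
where $A$ ranges over Borel sets. The first is the usual precision at slope $\lambda$, that is, the mass of $\min(\lambda P,Q)$. The second also forgives displacements smaller than $\gamma$. If $P,Q$ are $\delta$-disjoint and $\gamma\le1/100$, then $\mathrm{Prec}^\gamma_\lambda\le(1+\lambda)\delta$. Statements about recall follow by exchanging $P$ and $Q$.

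The precision cover $\mathrm{PC}_{\alpha,\beta}(P,Q)$ of Cheema and Urner is the probability, over $y\sim Q$, that the smallest ball around $y$ of $Q$-mass at least $\beta$ has $P$-mass at least $\alpha$. We use a stricter test that examines all scales at once.

**Definition 2.** $\mathrm{Cov}_{\theta,\beta}(P,Q)$ is the probability, over $y\sim Q$, that $P(B)\ge\theta Q(B)$ for *every* ball $B$ centered at $y$ with $Q(B)\ge\beta$.

Thus $\mathrm{PC}_{\theta\beta',\beta'}\ge\mathrm{Cov}_{\theta,\beta}$ for all $\beta'\ge\beta$.

### 2.3 Empirical Scores (and Algorithm)

The *profile* of a point consists of two lists: its distances to the other real sample points, and its distances to the other generated sample points. A *verdict* is any measurable function from profiles to $[0,1]$. It may depend on $n$ and $d$.

**Definition 3.** A *radial score* is the average of a verdict over $\hat Q$, the average of a verdict over $\hat P$, or a convex combination of such averages.

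Examples include the empirical PRC for all $(k,k')$, the Coverage of Naeem et al. (2020), and the two-sample statistics of Schilling (1986) and Henze (1988). So is the leave-one-out error of any nearest neighbor or radial kernel classifier, even if it adapts its weights to each profile.

**Definition 4.** A score is *$(\lambda,\gamma,\epsilon)$-accurate* at sample size $n$ if, for all $P,Q$, its expected distance from the interval $[\mathrm{Prec}_\lambda,\mathrm{Prec}^\gamma_\lambda]$ is at most $\epsilon$.

This standard is easy to meet with a score that is not radial. For a partition $\mathcal C$, let
$$\mathrm{Hist}_{\mathcal C}(P,Q)=\sum_{C\in\mathcal C}\min\{\lambda P(C),Q(C)\}.$$

**Observation 1.** *Suppose $\mathcal C$ divides the unit ball into at most $U$ cells of diameter less than $\gamma$. Then $\mathrm{Prec}_\lambda\le\mathrm{Hist}_{\mathcal C}(P,Q)\le\mathrm{Prec}_\lambda^\gamma$ and*
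$$\mathbb E\,|\mathrm{Hist}_{\mathcal C}(P_n,Q_n)-\mathrm{Hist}_{\mathcal C}(P,Q)|\le(1+\lambda)\sqrt{U/n}.$$
*Hence a histogram is accurate once $n\ge(1+\lambda)^2\epsilon^{-2}(1+6/\gamma)^d$.*

**Algorithm.** Our radial estimator averages a soft cover test over many radii. Set
$$\eta=\frac{\epsilon}{9(1+\lambda)},\quad T=\lceil\tau_d/\eta^2\rceil,\quad K=\lceil9^d/\eta\rceil,\quad \ell_j=\frac{\gamma K^{-2j}}{2\sqrt d},\quad r_j=K\ell_j.$$
Draw $j$ uniformly from $\{1,\dots,T\}$ and then $r$ uniformly from $[r_j,2r_j]$. The *multiscale cover* is
$$\mathrm{MC}(P,Q)=\mathbb E_{j,r}\,\mathbb E_{y\sim Q}\min\Big\{1,\frac{\lambda P(B(y,r))}{Q(B(y,r))}\Big\}.$$
Its empirical version $\mathrm{MC}(P_n,Q_n)$ is a radial score.

## 3 ANALYSIS

### 3.1 Nearly Disjoint Distributions

We begin at the population level, where there is no sampling error.

**Theorem 2.** *Let $0<\delta<1$ and $1<b<2/\sqrt3$. For all sufficiently large $d$ there are $\delta$-disjoint distributions $P,Q$ such that, with $\beta=\exp(-b^d)$,*
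$$\mathrm{Cov}_{1-\delta,\beta}(P,Q)\ge1-\delta\qquad\text{and}\qquad\mathrm{Cov}_{1-\delta,\beta}(Q,P)\ge1-\delta.$$

One pair therefore has nearly perfect precision cover and recall cover at every scale from $1$ down to $\exp(-b^d)$. In particular, agreement of the scores across scales does not certify that they are right.

### 3.2 Local Indistinguishability

Theorem 2 leaves room for a cleverer verdict. It might examine thin shells, use exact distances, or combine weak evidence from many scales. Our main result excludes all of these.

**Theorem 3.** *Let $0<\delta<1$ and $1<b<(4/3)^{1/3}$. For all sufficiently large $d$ there is a random triple of distributions $(P,Q_{\rm good},Q_{\rm bad})$ with the following properties.*

1. *Always, $(1-\delta)P\le Q_{\rm good}\le(1+\delta)P$.*
2. *Always, $P$ and $Q_{\rm bad}$ are $\delta$-disjoint.*
3. *For every $n\le\exp(b^d)$ and every radial score $S$,*
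$$|\mathbb E\,S(\hat P,\hat Q_{\rm good})-\mathbb E\,S(\hat P,\hat Q_{\rm bad})|\le\delta.$$
4. *For the same $n$, draw a fresh point from $P$ or $Q_{\rm bad}$ by a fair coin. Any rule that guesses the coin from the point's profile with respect to $(\hat P,\hat Q_{\rm bad})$ errs with probability at least $1/2-\delta$.*

*Expectations and probabilities include the choice of the triple.*

Part 4 limits the use of local tests for diagnosis. They do essentially no better than a coin, although a classifier with a constant margin has error at most $\delta$. In both theorems the distributions can be taken to have smooth densities.

### 3.3 Uniform Consistency

Hubs cannot delay the right answer for much longer than this.

**Theorem 4.** *For $\lambda\ge1$ and $\gamma,\epsilon\in(0,1)$ there is a constant $C$ such that the following hold for every $d$, with $n_0=\exp(Cd^2\tau_d)$.*

1. *$\mathrm{MC}(P_n,Q_n)$ is $(\lambda,\gamma,\epsilon)$-accurate for all $n\ge n_0$.*
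2. *$\mathrm{Cov}_{1/\lambda,\beta}(P,Q)\le\mathrm{Prec}^\gamma_\lambda+\epsilon$ for all $P,Q$ and all $\beta\le1/n_0$.*

**Corollary 5.** *Fix $\lambda>1$, $0<\gamma\le1/100$ and $0<\epsilon<1/2$. Let $n^*$ be the least sample size at which some radial score is accurate. Let $\beta^*$ be the supremum of the $\beta$ for which the inequality in part 2 of Theorem 4 holds for all $P,Q$. Then, for large $d$,*
$$\exp(1.1^d)\le n^*\le\exp(1.33^d),\qquad (2/\sqrt3)^{d-o(d)}\le\ln(1/\beta^*)\le Cd^2\tau_d.$$

The base $2/\sqrt3$ in Theorem 2 is thus optimal unless kissing numbers are exponentially larger than the classical lower bound.

## 4 CONCLUDING REMARKS

A score built from independent local tests can be made sound for all distributions, but only at a doubly exponential cost. The extra exponential comes from judging each point by its own distances alone, which lets many points count the same mass. A partition counts each piece of mass once and avoids this cost. This gives a formal reason to use relations among a point's neighbors, as clustering, rescaling and matching methods do. The exact growth rate of $\ln n^*$ remains open.

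## A Proofs of Results

### A.1 Preliminaries

The first lemma is the source of the constant $2/\sqrt3$.

**Lemma 6.** *Let $x,x'$ be independent random vectors in $\mathbb R^m$, $m\ge2$, with the law of $x'$ invariant under rotations. Put $c(t)=\min\{t^{1/2},\frac{\sqrt3}2t^{1/3}\}$. For $\rho,t>0$,*
$$\mathbb P\big(|x|^2\ge\rho,\ |x'|^2\ge\rho,\ |x-x'|^2\le t\rho\big)\le c(t)^{m-1}.$$

*Proof.* For $t>2$ we have $c(t)>1$. For $t\le2$, the event forces the angle $\vartheta$ between the vectors to satisfy $4\sin^2(\vartheta/2)\le t$. Thus $\vartheta\le\vartheta_0\le\pi/2$, where $\sin^2\vartheta_0=t(1-t/4)$. A spherical cap of angle $\vartheta_0$ has normalized measure at most $\sin^{m-1}\vartheta_0$. Finally, $t^{1/3}(1-t/4)$ has maximum $3/4$, attained at $t=1$. □

The next lemma provides bounded noise that hides small smooth changes.

**Lemma 7.** *There is a law on continuous functions $[0,1]\to[-\frac12,\frac12]$ with the following property. Let $\xi_1,\dots,\xi_p$ be independent with this law, and let $h_1,\dots,h_p$ be Lipschitz functions vanishing at $0$ and $1$. Then the total variation distance between the laws of $(\xi_i)_i$ and $(\xi_i+h_i)_i$ is at most $20(\sum_i\|h_i'\|_2^2)^{1/2}$.*

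*Proof.* For each dyadic interval $I\subseteq[0,1]$, let $\psi_I$ be the tent function of height one on $I$. Let the $Z_I$ be independent with density $\cos^2(\pi z/2)$ on $[-1,1]$, and put
$$\xi=\tfrac1{10}\sum_I|I|^{1/3}Z_I\psi_I.$$
Since $\sum_{l\ge0}2^{-l/3}<5$, we have $|\xi|\le1/2$.

The Faber–Schauder expansion $h=\sum_Ia_I\psi_I$ has $|a_I|\le\frac12\int_I|h'|$, so $a_I^2\le\frac14|I|\int_I|h'|^2$. Adding $h$ shifts $Z_I$ by $10a_I|I|^{-1/3}$. The squares of these shifts sum to at most $125\|h'\|_2^2$.

The derivative of the square root of the density has squared $L^2$ norm $\pi^2/4$. A shift by $s$ therefore has squared Hellinger distance $\int(\sqrt{p_0}-\sqrt{p_1})^2$ at most $\pi^2s^2/4$. This quantity is subadditive over products, and its square root bounds total variation. Since $125\pi^2/4<400$, the claim follows. □

The first bound in the last lemma is due to Aldaz (2021).

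**Lemma 8.** *For every finite measure $\mu$ on $\mathbb R^d$, every $z$ and every $r>0$,*
$$\int_{B(z,r)}\frac{d\mu(y)}{\mu(B(y,r))}\le\tau_d,\qquad\int_{B(z,2r)}\frac{d\mu(y)}{\mu(B(y,r))}\le5^d.$$

*Proof.* On the compact part of $\operatorname{supp}\mu$ in the domain of integration, $\mu(B(y,r))$ is bounded away from zero. Choose a point $y_1$ there that minimizes it up to a factor $1+s$. Remove $B(y_1,r)$ and repeat. Each removed part contributes at most $1+s$ to the integral.

The chosen points are more than $r$ apart. In $B(z,r)$ they subtend angles above $60^\circ$ at $z$, so there are at most $\tau_d$ of them. In $B(z,2r)$ there are at most $5^d$, by volume. Let $s\to0$. □

### A.2 The Construction

Fix $q\in[0.99,1)$ and put
$$m=d-6,\qquad\omega=\Big(\frac{\sqrt3}{2q^3}\Big)^m.$$
Asymptotic notation refers to $d\to\infty$. Implied constants may depend on $q$ and $\delta$, but never on a depth, a node, or the number $L$ of scales.

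#### A.2.1 A Tree with Few Close Leaves

We need a tree in which a ball around a leaf reaches an ancestor while containing only an exponentially small share of a subtree's worth of leaves. This must hold at all depths simultaneously.

**Lemma 9.** *For all large $m$ and every $L$, there is a finite tree with nodes in $\mathbb R^m$, root at the origin, and all leaves at one depth greater than $L$, with the following properties. For every leaf $x$ and every $0\le j\le L$, writing $x_j$ for its ancestor at depth $j$:*

1. *the number $n_j$ of nodes at depth $j$ satisfies $e^{2j}\le n_j\le q^{-jm/3}$;*
2. *$|x|^2\ge q$ and $|x-x_j|^2\le q^{j-1}$;*
3. *at most a fraction $\omega/n_j$ of the leaves lie within squared distance $q^{j-4}$ of $x$.*

*Proof.* Choose an integer $V>5$ with
$$2q^{(V-1)/2}\le1-\sqrt q.\tag{1}$$
Then choose an integer $W>3V+3$, large in terms of $q$. Let $N$ be the largest even integer not exceeding $q^{-m/3}$.

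Take the $N$-ary tree whose depth is a multiple of $W$ greater than $L+W$. Displace each child of a depth $j$ node from its parent by an independent Gaussian vector with covariance $(1-q)q^jI/m$.

*Step 1: most nodes are good.* A node at depth $J$ is *typical* if, for every $1\le k\le\min(W,J)$, its squared distance to its $k$th ancestor is between $q^{1/2}$ and $q^{-1/2}$ times the mean $q^{J-k}-q^J$. By the law of large numbers this has probability $1-o(1)$.

Two nodes at depth $J$ are *$k$-cousins* if their last common ancestor is $k$ levels up. They are *near* if their squared distance is at most $q^{J-V}$. Put
$$Z=(\sqrt3/2)^mq^{-(V+2)m/3}\ge1.$$
A node is *good* if it is typical, has no typical near $W$-cousin, and has at most $Z$ typical near $k$-cousins in total over $k<W$.

A node has at most $N^k\le q^{-km/3}$ $k$-cousins. If $q^k\ge2q^V$, this number is at most $2^{-m/3}q^{-Vm/3}=o(Z)$.

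Otherwise (1) gives $1-q^k\ge\sqrt q$. Typical $k$-cousins are then at squared distance at least $q^{J-k+1}$ from their common ancestor. Their displacements from it are independent isotropic Gaussians. By Lemma 6, the expected number of typical near $k$-cousins, counted only when the node itself is typical, is at most
$$q^{-km/3}c(q^{k-V-1})^{m-1}=O\big((\sqrt3/2)^mq^{-(V+1)m/3}\big)=o(Z).$$
For $k=W$, the left side is also at most $q^{-Wm/3+(W-V-1)(m-1)/2}=o(1)$. By Markov's inequality, each node is good with probability $1-o(1)$, uniformly in its depth.

*Step 2: pruning.* The tree is too deep for a union bound along a path. We use a recursion of the kind familiar from fractal percolation (Chayes et al., 1988). In this step we consider only depths divisible by $W$, so that each node has $N^W$ "children".

A node is *clean* if it and the $W-1$ nodes directly above it in the original tree are good. The root is clean. Each node is unclean with probability at most some $p=o(1)$.

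Nodes in the last two generations are *sturdy*. An earlier node is sturdy if at most 1% of its grandchildren are unclean and at most 1% of its children are not sturdy. This event depends only on the increments below the node, so it is independent among siblings.

By backward induction, a node fails to be sturdy with probability at most $200p$. Indeed, the first condition fails with probability at most $100p$ by Markov's inequality. For large $m$, Chebyshev's inequality bounds the probability that the second fails by $200p\cdot200^2/N^W\le100p$.

Call a node *admissible* if it is clean and sturdy and at most 10% of its children are unclean. The root is admissible with probability at least $1-210p>0$. Fix such an outcome.

Among the children of an admissible node, at most 10% are unclean, at most 1% are not sturdy, and at most 10% have more than 10% unclean children. So at least half are admissible. Starting at the root, keep exactly $N^W/2$ admissible children of each kept node, together with the paths to them. All kept nodes are good.

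*Step 3: the three properties.* In the pruned tree, a node at depth $J$ carries at most a fraction $2^{\lceil J/W\rceil}N^{-J}$ of the leaves. Also,
$$(N/2)^j\le n_j\le2^{-\lfloor j/W\rfloor}N^j.$$
This gives property 1.

By typicality, every descendant of a depth $j$ node is within distance
$$\frac{q^{-1/4}q^{j/2}}{1-q^{W/2}}\le q^{(j-1)/2}\tag{2}$$
of it, as $W$ is large. Likewise, every leaf has norm at least $q^{1/4}\sqrt{1-q^W}-q^{(W-1)/2}\ge\sqrt q$. This gives property 2.

Kept $k$-cousins at depth $J$ with $k>W$ are never near. To see this, note that their ancestors at depth $J'=J-k+W$ are good $W$-cousins, and hence not near. By (1) and (2), the cousins are at distance greater than
$$q^{(J'-V)/2}-2q^{(J'-1)/2}\ge q^{(J'+1-V)/2}\ge q^{(J-V)/2}.$$
Thus each kept node is near at most $Z+1$ kept nodes, including itself.

Finally, let $J=j+V-5$. By (1) and (2), leaves within squared distance $q^{j-4}=q^{J-V+1}$ of each other have near ancestors at depth $J$. The fraction in property 3, multiplied by $n_j$, is therefore at most
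$$4(Z+1)N^{5-V}=O\big((\sqrt3/2)^mq^{-7m/3}\big)=o(\omega).\qquad\square$$

#### A.2.2 Two Separated Measures

From now on $L\to\infty$ with $d$. Take $2m$ independent uniformly random rotations of the tree. Give half of the copies the sign $+1$ and the others the sign $-1$.

Write $\mathbb R^d=\mathbb R^m\times\mathbb R^5\times\mathbb R$. For $s=\pm1$, let $\Lambda_s$ be the law of $(x,w,0)$, where $x$ is a uniform leaf of sign $s$ and $w$ is an independent uniform point of the unit sphere $S^4$. Let $\Lambda_0=(\Lambda_1+\Lambda_{-1})/2$.

The sphere makes distance distributions Lipschitz. The squared distance from a fixed point of $S^4$ to a uniform one has density
$$\kappa(u)=\tfrac3{32}u(4-u)\mathbb 1_{[0,4]}(u),$$
which is 1-Lipschitz on $\mathbb R$.

Let $\Pi_y\mu$ denote the image of a measure $\mu$ under $z\mapsto|z-y|^2$. For $y=(x,w,0)$, the signed measure $\Pi_y(\Lambda_s-\Lambda_0)$ has density $sg_x$, where
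$$g_x(u)=\operatorname{avg}_{x'}\ \operatorname{sign}(x')\,\kappa(u-|x-x'|^2)$$
and the average runs over the leaves of all copies. Let $F_x(u)$ be the fraction of all leaves within squared distance $u$ of $x$. Then
$$|g_x'(u)|\le F_x(u)\ \text{a.e.},\qquad|g_x(u)|\le uF_x(u),\qquad\int_0^u|g_x|\le F_x(u).\tag{3}$$
Moreover, $g_x$ vanishes outside $[0,4/q+4]\subset[0,9)$.

We split $g_x$ by scale. For $j\ge1$, let $\varphi_j$ be the piecewise linear tent on $[q^{j-2},q^{j-4}]$ with value $1$ at $q^{j-3}$. Let $\varphi_0$ be $0$ below $q^{-2}$, $1$ above $q^{-3}$, and linear in between. Then $\chi=\sum_{j=0}^L\varphi_j$ lies in $[0,1]$ and equals $1$ on $[q^{L-3},\infty)$.

Call a leaf $x$ *regular* if:

- (R1) $n_jF_x(q^{j-4})\le2\omega$ for $1\le j\le L$;
- (R2) $\|(\varphi_0g_x)'\|_2\le m^{-1/4}$;
- (R3) $x$ is at distance more than $1/21$ from every leaf of every other copy.

**Lemma 10.** *The rotations can be chosen so that a fraction $1-o(1)$ of the leaves is regular.*

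*Proof.* Fix a leaf $x$ and condition on the rotation of its own copy. It suffices to show that each condition fails with probability $o(1)$.

For (R1), the copy of $x$ contributes at most $\omega$, by Lemma 9. By Lemma 6 with $\rho=q$, the expected contribution of the other copies, summed over $j$, is at most
$$\sum_{j\ge1}q^{-jm/3}c(q^{j-5})^{m-1}.$$
Fix $j_0\ge100$ with $q^{j_0/10}\le1/2$. Each term with $j<j_0$ is $O((\sqrt3/2)^mq^{-5m/3})$. Each later term is at most $q^{jm/10}$, using $c(t)\le\sqrt t$. The sum is $o(\omega)$, and Markov's inequality applies.

For (R2), $(\varphi_0g_x)'(u)$ is an average of $2m$ signed terms of size $O(1)$, one per copy. Apart from their signs, the terms of the other copies are independent and identically distributed, and their signs sum to $\pm1$. The second moment is thus $O(1/m)$. Integrate over $u\in[0,9]$ and apply Markov's inequality.

For (R3), fix a depth $J$ with $r=q^{(J-1)/2}\in(1/21,1/20]$. Every leaf is within $r$ of its depth $J$ ancestor, which therefore has norm at least $0.9$. By Lemma 6, some depth $J$ node of another copy is within $2r$ of $x$ with probability at most
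$$2m\,(qr^2)^{-m/3}(2r/0.9)^{m-1}=o(1),$$
since $2r^{1/3}/(0.9q^{1/3})<0.9$. If there is no such node, (R3) holds. □

Fix such rotations. We also call the point $(x,w,0)$ regular when $x$ is regular.

#### A.2.3 The Hubs

For $0\le j\le L$, choose a net in $S^4$ with squared covering radius at most $(1-q)q^{j-2}$ and with $O(q^{-2j})$ points. For each depth $j$ node $v$ of any copy and each net point $w'$, form the *level $j$ segment*
$$t\mapsto(v,\,w',\,3q^{j/2}\sqrt t),\qquad t\in[0,1].$$
At level $0$ the only node is the origin.

Let $H$ give mass $1/2$ to level $0$ and mass $1/(2L)$ to each other level. Within a level, the mass is divided equally among the segments and is uniform in $t$. The mass $\pi_j$ of one level $j$ segment satisfies
$$1/\pi_0=O(1),\qquad1/\pi_j=O(Lmn_jq^{-2j})\quad(j\ge1).\tag{4}$$

A family $h$ of functions of $t$, one for each segment, defines a signed measure $hH$. We write $\bar h$ for its total mass and $\|\cdot\|$ for the total variation norm. The next lemma says that, seen from a regular point, a reweighting of the hubs imitates the difference between the two signs.

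**Lemma 11.** *For every regular $y$ there is a family $h$ such that*
$$\|\Pi_y(\Lambda_s-\Lambda_0)-s\,\Pi_y(hH)\|\le e^{-2L}\qquad(s=\pm1).\tag{5}$$
*It is zero except on one segment of each level $j$. There it is a Lipschitz function $h_j$ that vanishes at $0$ and $1$, and*
$$\|h_0'\|_2=O(m^{-1/4}),\qquad\|h_j'\|_2=O(Lm\omega)\quad(1\le j\le L).\tag{6}$$

*Proof.* Let $y=(x,w,0)$. At level $j$, take the segment of the ancestor $x_j$ and the net point nearest to $w$. The squared distance from $y$ along this segment is $D_j+9q^jt$, where
$$0\le D_j\le q^{j-1}+(1-q)q^{j-2}=q^{j-2}.$$
The interval $[D_j,D_j+9q^j]$ therefore contains the support of $\varphi_jg_x$. Define
$$h_j(t)=\frac{9q^j}{\pi_j}\,(\varphi_jg_x)(D_j+9q^jt).$$
This function vanishes at both ends, and $\Pi_y(hH)$ has density $\chi g_x$. By (3) and (R1), the left side of (5) is at most
$$\int_0^{q^{L-3}}|g_x|\le F_x(q^{L-4})\le2\omega/n_L\le e^{-2L}.$$

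For $j\ge1$ we have $|\varphi_j'|=O(q^{-j})$. Hence (3) and (R1) give $|(\varphi_jg_x)'|=O(\omega/n_j)$. By (4),
$$|h_j'|=O\big(q^{2j}\omega/(\pi_jn_j)\big)=O(Lm\omega).$$
The bound for $j=0$ follows from (R2) and (4). □

Put $a=\delta/3$. Each distribution used below has the form $(1-a)\Lambda_s+aH'$, where $H'$ is a probability measure on the segments. All of them lie in a ball of radius less than $4$. We shrink space by the factor $1/4$ at the end, which affects neither covers nor the class of radial scores.

After this shrinking, two such distributions with opposite signs are $\delta$-disjoint for large $d$. Indeed, each gives mass $1-a-o(1)$ to the regular points of its sign. By (R3) these two compact sets are at distance at least $1/84$. The segments are $\Lambda_0$-null, so each distribution gives mass at most $a+o(1)$ to the support of the other.

### A.3 Proofs

**Proof of Observation 1.** $\mathrm{Hist}_{\mathcal C}$ is the minimum of $\lambda P(A)+Q(A^c)$ over unions of cells, so it is at least $\mathrm{Prec}_\lambda$. For any $A$ in the unit ball, the union of the cells that meet $A$ lies between $A$ and $A^\gamma$. This gives the upper bound.

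Next, $\mathbb E\sum_C|P_n(C)-P(C)|\le\sum_C\sqrt{P(C)/n}\le\sqrt{U/n}$, and likewise for $Q$. For the last claim, use the Voronoi cells of a maximal $\gamma/3$-separated set. □

#### A.3.1 Proof of Theorem 2

Let $L=\lceil b^d\rceil$. Since $b<2/\sqrt3$, we can choose $q$ so close to $1$ that $Lm\omega\to0$. Set
$$P=(1-a)\Lambda_1+aH,\qquad Q=(1-a)\Lambda_{-1}+aH.$$
Let $y$ be regular, and take $h$ from Lemma 11. By (6), $\sup|h|\le\max_j\|h_j'\|_2=o(1)$. For any ball $B$ centered at $y$, (5) gives
$$|P(B)-Q(B)|\le2\sup|h|\,H(B)+2e^{-2L}.$$
We have $H(B)\le Q(B)/a$. If also $Q(B)\ge\exp(-b^d)\ge e^{-L}$, the right side is $o(1)\,Q(B)$, uniformly in $y$ and $B$.

So every regular point passes the test of Definition 2 with $\theta=1-\delta$. Regular points have $Q$-mass at least $1-\delta$. The same argument applies with $P$ and $Q$ exchanged. □

#### A.3.2 Proof of Theorem 3

Let $L=\lceil b^d\rceil$. Now $b^{3/2}<2/\sqrt3$, so we can choose $q$ with $L^{3/2}m\omega\to0$. By (6), uniformly over regular points,
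$$\sum_{j=0}^L\|h_j'\|_2^2=O(m^{-1/2}+L^3m^2\omega^2)=o(1).\tag{7}$$

*The triple.* Let $\xi$ assign to each segment an independent function from Lemma 7. For $s\in\{-1,0,1\}$ put
$$\mu_{s,\xi}=(1-a)\Lambda_s+a\big(1+a(\xi-\bar\xi)\big)H.$$
This is a probability measure, since $|\xi-\bar\xi|\le1$. Let $\xi'$ be an independent copy of $\xi$, and let $\sigma$ be an independent fair sign. Define
$$P=\mu_{\sigma,\xi},\qquad Q_{\rm good}=\mu_{\sigma,\xi'},\qquad Q_{\rm bad}=\mu_{-\sigma,\xi'}.$$
The density of $Q_{\rm good}$ with respect to $P$ lies between $\frac{1-a}{1+a}$ and $\frac{1+a}{1-a}$. This proves part 1. Part 2 was shown at the end of Section A.2.3.

*The distances hide the sign.* Fix a regular $y$, its family $h$, and $s=\pm1$. Let
$$\zeta=\xi+s(1-a)a^{-2}h.$$
Extending the definition of $\mu_{0,\xi}$ to $\zeta$ by the same formula gives
$$\mu_{s,\xi}-\mu_{0,\zeta}=(1-a)\big[\Lambda_s-\Lambda_0-s\,hH+s\,\bar hH\big].$$
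Taking total masses in (5) shows that $|\bar h|\le e^{-2L}$. Therefore
$$\|\Pi_y\mu_{s,\xi}-\Pi_y\mu_{0,\zeta}\|\le2e^{-2L}.$$

By Lemma 7 and (7), we can couple $\zeta$ with a family $\tilde\xi$ that has the law of $\xi$, so that they agree with probability $1-o(1)$. When they agree, lists of at most $n$ independent draws from $\Pi_y\mu_{s,\xi}$ and from $\Pi_y\mu_{0,\tilde\xi}$ can be coupled to differ with probability at most $2ne^{-2L}\le2e^{-L}$.

Apply this to both lists of the profile, using the independence of $\xi$ and $\xi'$. Let $R_y$ be the law of the profile of $y$ when the other points come from $\mu_{0,\xi}$ and $\mu_{0,\xi'}$, averaged over $\xi,\xi'$. We have shown that, for either generator and either value of $\sigma$, the law of the profile of a regular $y$ is within $o(1)$ of $R_y$ in total variation. The bound is uniform in $y$ and in $n\le e^L$.

*Scores.* By linearity and exchangeability, it suffices to consider one verdict at one sample point $y$, real or generated. Let $\Phi(y)$ be the mean of the verdict under $R_y$.

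With probability $1-a$, the point comes from the component $\Lambda_\sigma$ or $\Lambda_{-\sigma}$, independently of $\xi$ and $\xi'$. Averaged over $\sigma$, its law is then $\Lambda_0$, and it is regular with probability $1-o(1)$. With the remaining probability $a$ it is a hub. The expected verdict is thus
$$(1-a)\int\Phi\,d\Lambda_0+e+o(1),\qquad 0\le e\le a.\tag{8}$$
The first term is the same for both generators. The two expectations differ by at most $a+o(1)\le\delta$, which proves part 3.

Formula (8) also holds for a fresh point, with the same first term whether it comes from $P$ or from $Q_{\rm bad}$. Take the verdict to be the probability of guessing "real". Its means in the two cases differ by at most $\delta$, which proves part 4. □

**Smooth densities.** For each distribution $\mu$ above, the map $y'\mapsto\Pi_{y'}\mu$ is continuous in total variation at every regular $y$. On a copy of $S^4$, the squared distance is a nondegenerate affine image of one absolutely continuous variable, with coefficients continuous in $y'$. On a segment, it converges to $D+9q^jt$ in $C^1$ on compact subsets of $(0,1]$. There are finitely many such pieces.

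Now convolve all distributions with one smooth probability kernel supported in $B(0,\rho)$, and let $\rho\to0$ with $d$ fixed. By this continuity and dominated convergence, the additional errors in both proofs tend to zero. Convolution preserves part 1 of Theorem 3. The bounds on supports and separation have slack, so they also hold for small $\rho$.

#### A.3.3 Proof of Theorem 4

Shift the grids of cubes with sides $\ell_0,\dots,\ell_T$ by one uniform vector in $[0,\ell_0)^d$. This gives nested random partitions $\mathcal C_0,\dots,\mathcal C_T$ with cells of diameter less than $\gamma$. In each of them, at most $U=(2+2/\ell_T)^d$ cells meet the unit ball. We claim that, for all $P$ and $Q$,
$$\big|\mathrm{MC}(P,Q)-\mathbb E\,\mathrm{Hist}_{\mathcal C_{j-1}}(P,Q)\big|\le8(1+\lambda)\eta,\tag{9}$$
where the expectation is over $j$ and the shift.

Let $\mu=\lambda P+Q$ and $f=dQ/d\mu\in[0,1]$. Write $A_rf(y)$ for the $\mu$-average of $f$ over $B(y,r)$. Write $f_j(y)$ for its average over the cell of $\mathcal C_j$ containing $y$. The function $\Theta(t)=\min\{1,(1-t)/t\}$, with $\Theta(0)=1$, is 4-Lipschitz on $[0,1]$. We have
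$$\mathrm{MC}=\mathbb E\int\Theta(A_rf)\,dQ,\qquad\mathrm{Hist}_{\mathcal C_{j-1}}=\int\Theta(f_{j-1})\,dQ.$$
Since $Q\le\mu$, it suffices to prove $\mathbb E\|A_rf-f_{j-1}\|_{L^1(\mu)}\le2(1+\lambda)\eta$. Decompose
$$A_rf-f_{j-1}=A_r(f-f_j)+A_r(f_j-f_{j-1})+(A_rf_{j-1}-f_{j-1}).$$

In the first term, cells of $\mathcal C_j$ inside $B(y,r)$ contribute zero. The rest of the ball lies within $\sqrt d\,\ell_j$ of its boundary. Over the choice of $r$, a given point of $B(y,2r_j)$ falls in this shell with probability at most $\sqrt d/K$. By Fubini's theorem and Lemma 8, the expected $L^1$ norm is at most
$$\frac{\sqrt d}K\int\frac{\mu(B(y,2r_j))}{\mu(B(y,r_j))}\,d\mu(y)\le(1+\lambda)\frac{\sqrt d\,5^d}K.$$

The third term is bounded by $1$ and vanishes if $B(y,2r_j)$ lies in one cell of $\mathcal C_{j-1}$. This fails with probability at most $4dr_j/\ell_{j-1}=4d/K$. Since $\sqrt d\,5^d+4d\le9^d$, the first and third terms together contribute at most $(1+\lambda)\eta$.

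For the middle term, Jensen's inequality and Lemma 8 give $\|A_rg\|_2^2\le\tau_d\|g\|_2^2$ for every $g$. The martingale differences $f_j-f_{j-1}$ are orthogonal, so $\sum_j\|f_j-f_{j-1}\|_2^2\le1+\lambda$. By Cauchy–Schwarz, the expected $L^1$ norm is at most $(1+\lambda)\sqrt{\tau_d/T}\le(1+\lambda)\eta$. This proves (9).

Since $\ln(U/\eta^2)=O(dT\ln K)=O(d^2\tau_d)$, we can choose $C$ with $n_0\ge U/\eta^2$.

For part 1, apply (9) to $P_n,Q_n$, and then apply Observation 1 to each partition. The expected distance from $[\mathrm{Prec}_\lambda,\mathrm{Prec}_\lambda^\gamma]$ is at most
$$8(1+\lambda)\eta+(1+\lambda)\sqrt{U/n}\le\epsilon.$$

For part 2, note that $B(y,r_T)$ contains the cell of $y$ in $\mathcal C_T$. The points with $Q(B(y,r_T))<\beta$ therefore have $Q$-mass at most $U\beta\le\eta^2$. At any other point that passes the test of Definition 2 with $\theta=1/\lambda$, the integrand of $\mathrm{MC}$ equals $1$. By (9) and Observation 1,
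$$\mathrm{Cov}_{1/\lambda,\beta}\le\mathrm{MC}+\eta^2\le\mathrm{Prec}^\gamma_\lambda+\epsilon.\qquad\square$$

#### A.3.4 Proof of Corollary 5

The upper bounds follow from Theorem 4 and $2^{0.401}<1.33$. For the lower bounds, choose $\delta>0$ with $(3+\lambda)\delta<1-2\epsilon$ and $1-\delta\ge1/\lambda$.

Theorem 3 applies with $b=1.1$, since $1.1^3<4/3$. An accurate score has expectation at least $1-\delta-\epsilon$ for $Q_{\rm good}$ and at most $(1+\lambda)\delta+\epsilon$ for $Q_{\rm bad}$. The difference exceeds $\delta$. So no radial score is accurate at any $n\le\exp(1.1^d)$.

For the pair in Theorem 2 and every $\beta\ge\exp(-b^d)$, we have
$$\mathrm{Cov}_{1/\lambda,\beta}\ge1-\delta>(1+\lambda)\delta+\epsilon\ge\mathrm{Prec}^\gamma_\lambda+\epsilon.$$
Hence $\ln(1/\beta^*)\ge b^d$ for each $1<b<2/\sqrt3$ and all large $d$. □

## B Limitations

The lower bounds are worst case and asymptotic in $d$. They do not show that image embeddings contain such hierarchies of hubs, and the smoothed densities obey no uniform smoothness bound.

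Theorem 3 concerns averages of bounded verdicts that are fixed before the data are seen. It does not cover statistics that use other points' neighbor radii, such as Improved Precision and Recall, or unbounded verdicts, such as Density.

The multiscale cover shows that the doubly exponential order is attained. It is not intended for practical use in high dimension.
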